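# Near-Minimax Conformal Inference for Bounded Zero-inflated Outcomes over General Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set for a zero-inflated outcome is easiest to use when it is $\{0\}$ or a single interval. We determine, up to logarithmic factors, how close a valid procedure can come to the shortest such rule built from a class of classifiers, a class of regression models and a radius. The data are i.i.d. with outcomes in $[0,1]$, and their distribution is otherwise arbitrary. If the classifiers have VC dimension $v$ and the regression models have fat-shattering dimension $d(\gamma)$, the minimax excess length is of order
$$\min\Big\{1,\sqrt{(v+1)/n}\Big\}+\sup_{\gamma>0}\min\Big\{\gamma,\sqrt{\gamma\,d(\gamma)/n}\Big\}.$$
The lower bound assumes nominal coverage above one half, and regression models that return points or intervals of length at most $1/4$. It holds even for disconnected prediction sets. The upper bound is attained by empirical minimization followed by randomized padding, which has finite-sample coverage under exchangeability and needs no knowledge of $v$ or $d$. For point regression models with $d(\gamma)\asymp\gamma^{-p}$, $p\ge1$, and finite $v$, the rate is $n^{-1/(p+1)}$. Split conformal inference with absolute residuals cannot beat $n^{-1/(p+2)}$, however the model is fitted.

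## 1 Introduction

Conformal inference turns any fitted model into prediction sets with finite-sample marginal coverage (Vovk et al., 2005; Lei et al., 2018). Because coverage is automatic, methods differ mainly in the length of their sets. Length depends on which models are available and on how well they can be learned.

Zero-inflated outcomes make this question concrete. Consider forecasting the amount by which a pollutant will exceed a tolerance. A useful forecast either announces no exceedance or gives a range for it. Li et al. (2026) proposed Classification-Powered Conformal Inference (CPCI) for this task. A classifier decides whether to report $\{0\}$; otherwise a regression model and a calibrated radius give an interval. Their efficiency theorem concerns the choice of one classification threshold. It holds both fitted models fixed and assumes a smooth residual distribution.

A practitioner also has to learn the two models. The natural target is therefore the shortest valid rule that the model classes contain. Smoothness is an awkward assumption here, since the outcome already has an atom at zero and may have others. Without smoothness, the usual argument by uniform convergence fails even for monotone regression, because the coverage indicators have infinite VC dimension.

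In this work, we find the best possible accuracy for bounded outcomes, up to logarithmic factors. The main tool is a generalization inequality. It says that every rule in the class nearly keeps its training coverage once its intervals are padded by a small, heavy-tailed random amount.

Our contributions are as follows. First, we give a procedure that reports $\{0\}$ or an interval and has finite-sample coverage under exchangeability. For i.i.d. data it satisfies an oracle inequality, in which the cost of learning the regression model falls as more cases are predicted to be zero. Second, we prove a nearly matching lower bound for each pair of model classes, provided that the nominal coverage exceeds one half and the unpadded intervals span at most a quarter of the outcome range. Under these conditions we also characterize exactly when asymptotically minimal length is uniformly attainable. Third, we show that for point regression classes of polynomial complexity $p\ge1$, a fitted rule of one common width, as in CPCI, loses a power of $n$ in either length or realized coverage.

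Section 2 sets up the problem and reviews earlier work. Section 3 describes the procedure, and Section 4 states the guarantees. Section 5 applies them to common model classes, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Recap: Zero-or-Interval Rules

Let $(X,Y)\in\mathcal X\times[0,1]$ have law $P$, and let $1-\alpha$ be the nominal coverage. We are given two classes.

- $\mathcal G$ is a class of classifiers $g:\mathcal X\to\{0,1\}$ that contains the constant $1$.
- $\mathcal I$ is a nonempty class of regression models $I(x)=[l(x),u(x)]\subseteq[0,1]$. Point regression is the case $l=u$.

For $r\in[0,1]$, write $I^r(x)=[l(x)-r,u(x)+r]\cap[0,1]$. A *rule* $h=(g,I,r)$ predicts
$$h(x)=\begin{cases}\{0\},&g(x)=0,\\ I^r(x),&g(x)=1.\end{cases}$$
Let $\mathcal H$ be the class of all rules. It contains the *full rule*, which always predicts $[0,1]$. Padding $h$ by $s$ gives $h^s=(g,I,\min\{r+s,1\})$, so zero predictions are not padded.

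The average length, the miscoverage and the frequency of interval predictions are
$$S(h)=\mathbb E|h(X)|,\qquad R(h)=P\{Y\notin h(X)\},\qquad Q(h)=P\{g(X)=1\}.$$
A *mixture* draws one of finitely many rules at random for each new case, and $S,R,Q$ extend to mixtures by averaging. The oracle length is
$$V_P(\alpha)=\inf\{S(h):h\in\mathcal H,\ R(h)\le\alpha\}.$$

Let $v$ be the VC dimension of $\mathcal G$. A class of real functions *$\gamma$-shatters* $x_1,\dots,x_k$ if there are numbers $s_i$ such that, for each $\sigma\in\{\pm1\}^k$, some member $f$ satisfies $\sigma_i\{f(x_i)-s_i\}\ge\gamma$ for all $i$. Let $d(\gamma)$ be the largest size of a set that is $\gamma$-shattered by the lower endpoints or by the upper endpoints of $\mathcal I$. Both $v$ and $d(\gamma)$ may be infinite.

We also use an entropy $H_n(r)$. On points $x_1,\dots,x_{2n}$, measure the distance between two models by the largest difference between corresponding endpoints. Then $H_n(r)$ is the logarithm of the smallest number of models that cover $\mathcal I$ to within $r$, maximized over the points.

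We make the usual measurability assumptions. The letter $K$ denotes absolute constants, and $c$ denotes positive constants that depend only on $\alpha$. Their values may change between occurrences.

### 2.2 Related Work and Challenges

**Minimizing Length.** Empirical minimization under a coverage constraint has been studied for minimum volume sets (Polonik, 1997; Scott and Nowak, 2006) and for prediction intervals (Rosenfeld et al., 2018; Chen et al., 2021). Conformal versions include Bai et al. (2022), Kiyani et al. (2024), Yang and Kuchibhotla (2025), Le Bars and Humbert (2025) and Gao et al. (2025). These are the closest predecessors of our upper bound. Their analyses rely on uniform control of the coverage indicators, typically through finiteness or VC dimension, or on regularity of the distribution. We need neither, and our lower bound applies class by class.

**Scale-Sensitive Bounds.** Fat-shattering dimensions characterize uniform convergence for bounded real functions (Alon et al., 1997), and our combinatorial lemma adapts the counting argument of that paper. The margin method of Bartlett (1998) suggests padding every interval by a fixed $\gamma$. This gives an error of about $\gamma+\sqrt{d(\gamma)/n}$. When densities are bounded, nearby boundaries enclose little probability, and entropy arguments give better rates, as in Mammen and Tsybakov (1999). We obtain such an improvement without densities. The proof draws on chaining with one-sided approximations (Ossiander, 1987) and on offset symmetrization (Liang et al., 2015).

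**Randomized Intervals.** Min et al. (2026) observe that randomization alone can shorten average length. Our oracle inequality allows the competitor to randomize too, so the guarantee does not come from that effect.

**Challenge of Unrestricted Outcomes.** A small movement of an endpoint can change coverage by a constant. A fitted rule may therefore miss many future outcomes by a narrow margin. The size of that margin is unknown, and any fixed padding is either insufficient or wasteful for some distribution.

## 3 Conformal Inference with Randomized Padding

### 3.1 General Framework

Suppose that a fraction $\mu$ of outcomes lies outside a rule's intervals, at distance about $r$. The overfitting due to these outcomes is roughly $\sqrt{\mu H_n(r)/n}$. Padding by $r$ with probability $w$ recovers coverage $w\mu$. Whatever $\mu$ is, the net loss is at most of order $H_n(r)/(nw)$, while the added length is of order $wr$. Balancing the two gives
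$$w=\min\Big\{1,\sqrt{H_n(r)/(nr)}\Big\}.$$
Lemma A.1 makes this reasoning rigorous at all scales together. The procedure does not need these probabilities, because it can choose the padding on held-out data.

### 3.2 Choice of Rule and Padding for Minimal Interval Length

Split $3n$ observations, $n\ge2$, into training, validation and calibration folds of size $n$. Let $\widehat S,\widehat R,\widehat Q$ denote training averages, and set $\delta=\sqrt{3\log(2n)/n}$. If $\delta>\alpha/4$, return the full rule. Otherwise proceed as follows.

1. **Training.** For each $k,m\in\{0,\dots,n\}$, consider the rules with $\widehat R(h)\le k/n$ and $\widehat Q(h)\le m/n$. If there are any, let $\widehat h_{k,m}$ minimize $\widehat S$ among them to within $1/n$.

2. **Validation.** Form a library of the full rule and all $\widehat h_{k,m}^{\,s}$ with $s\in\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Let $\widehat\pi$ be a mixture of library rules with the smallest validation length, subject to validation miscoverage at most $\alpha-3\delta$. This linear program has a solution that uses at most two rules.

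3. **Calibration.** Define the score
$$t_h(x,y)=\begin{cases}\operatorname{dist}(y,h(x)),&g(x)=1,\\0,&g(x)=0,\ y=0,\\\infty,&g(x)=0,\ y\ne0.\end{cases}$$
Score each calibration observation with its own independent draw from $\widehat\pi$. Let $\widehat t$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of these scores and $\infty$.

For a new case, draw $h\sim\widehat\pi$ independently and report
$$\widehat C(X_{\rm new})=\{y\in[0,1]:t_h(X_{\rm new},y)\le\widehat t\,\}.$$
This set is $h^{\widehat t}(X_{\rm new})$ if $\widehat t<\infty$, and $[0,1]$ otherwise.

**Remark 3.1.** The procedure uses the model classes only through Step 1. For i.i.d. data, the proof of Theorem 4.2 shows that $\widehat t=0$ with probability at least $1-2/n$. Step 3 secures coverage when the data are merely exchangeable.

## 4 Theoretical Guarantees

We first state the coverage guarantee, then the length guarantee, and finally the lower bounds.

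**Theorem 4.1.** *Let $\alpha\in(0,1)$. If the $3n$ observations and the new observation are exchangeable, then*
$$\mathbb P\{Y_{\rm new}\in\widehat C(X_{\rm new})\}\ge1-\alpha.$$
*The set $\widehat C(X_{\rm new})$ is always $\{0\}$ or an interval.*

From now on the observations are i.i.d. The quantities $S(\widehat C)$ and $R(\widehat C)$ average only over the new observation and its draw from $\widehat\pi$. Define
$$\mathcal E_n(q)=\sqrt{\frac{(v+1)\log n}{n}}+\int_0^1\min\Big\{q,\sqrt{\frac{qH_n(r)}{nr}}\Big\}\,dr .$$

**Theorem 4.2.** *Let $\alpha\in(0,1)$, and let $P$ be any law on $\mathcal X\times[0,1]$. With probability at least $1-1/n$, we have $R(\widehat C)\le\alpha$. Moreover, for every $q\in(0,1]$ and every mixture $\pi$ of rules in $\mathcal H$ with $R(\pi)\le\alpha$ and $Q(\pi)\le q$,*
$$\mathbb E\{S(\widehat C)-S(\pi)\}_+\le\frac K\alpha\,\mathcal E_n(q).$$

The parameter $q$ measures one benefit of predicting zeros well. If $H_n(r)\lesssim r^{-p}$ with $p>1$, the integral is $O(q^{p/(p+1)}n^{-1/(p+1)})$. The bound on the cost of learning the regression model thus shrinks when the competing rule reports few intervals.

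To state optimality, call a procedure *valid* if its marginal coverage is at least $1-\alpha$ under every i.i.d. law. It may be randomized and may report any measurable set. Over valid procedures $C$ based on $3n$ observations, define
$$M_n=\inf_C\ \sup_P\ \big\{\mathbb E|C(X_{\rm new})|-V_P(\alpha)\big\},$$
and let
$$\rho_n=\min\Big\{1,\sqrt{\frac{v+1}n}\Big\}+\sup_{\gamma>0}\min\Big\{\gamma,\sqrt{\frac{\gamma\,d(\gamma)}n}\Big\}.$$

**Theorem 4.3.** *Let $\alpha\in(0,1/2)$ and $n\ge80$. Suppose that $|I(x)|\le1/4$ for all $I\in\mathcal I$ and all $x$. Then*
$$\frac{c\,\rho_n}{\log n}\ \le\ M_n\ \le\ \frac K\alpha\,\rho_n\log^2n .$$
*The procedure of Section 3 attains the upper bound, which does not require the condition on $|I(x)|$. Furthermore, $M_n\to0$ if and only if $v<\infty$ and $d(\gamma)<\infty$ for every $\gamma>0$.*

The constants do not depend on the classes. The condition on $|I(x)|$ is automatic for point regression. Some condition of this kind is needed, since a class containing only the full rule is easy to beat.

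The supremum in $\rho_n$ is at most $\varepsilon$ exactly when
$$n\ge\varepsilon^{-2}\sup_{\gamma>\varepsilon}\gamma\,d(\gamma).$$
Hence $\sup_{\gamma>\varepsilon}\gamma\,d(\gamma)$ plays the role for the regression class that VC dimension plays for the classifiers. Also, the lower bound allows arbitrary sets, while the upper bound uses only $\{0\}$ and intervals. In this minimax sense, the shape constraint costs at most logarithmic factors.

Our last result shows that a single calibrated radius is not enough. Say that a fitted, nonrandomized rule has *one width* if each prediction is $\{0\}$ or an interval, and the lengths of those intervals are within a factor of two of each other. The rule need not belong to $\mathcal H$. CPCI and split conformal inference with absolute residuals both return such rules.

**Theorem 4.4.** *Let $\mathcal I$ consist of point regression models and let $\alpha\in(0,1/2)$. For a sufficiently large absolute constant $K$, suppose that $n\ge K$, $\gamma\ge1/n$ and $d(\gamma)\ge K\log^2n$. Consider any method that fits a rule $\widehat h$ of one width from $3n$ observations. There is a law $P$ with $V_P(\alpha)\le2/n$ under which, with probability at least $1/7$,*
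$$S(\widehat h)\ge\frac\gamma8\qquad\text{or}\qquad R(\widehat h)\ge\alpha+c\min\Big\{1,\sqrt{\frac{d(\gamma)}{n\log^2n}}\Big\}.$$

The factor $\gamma$ that multiplies $d(\gamma)$ in $\rho_n$ is absent here. By contrast, Theorem 4.2 controls realized coverage and length together at the faster rate.

## 5 Applications to Common Model Classes

Fix $\alpha<1/2$ and $v<\infty$. Consider point regression with $d(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$, where $p>0$. Up to logarithmic factors, Theorem 4.3 gives the rate $n^{-1/2}$ for $p\le1$ and $n^{-1/(p+1)}$ for $p>1$.

Theorem 4.4 with $\gamma=n^{-1/(p+2)}$ gives the corresponding limit for rules of one width. For split conformal inference with $n$ calibration points, realized miscoverage exceeds $\alpha+\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$ (Vovk, 2012). The second alternative in Theorem 4.4 then has vanishing probability. With absolute residuals, the worst-case expected excess length is therefore at least of order $n^{-1/(p+2)}$.

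The table uses the standard orders of $d(\gamma)$ and omits logarithmic factors.

| Regression class | $p$ | Minimax excess length | Lower bound for one width |
|---|---|---|---|
| Monotone functions of a fixed continuous score | $1$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $(1+\langle w,x\rangle)/2$, with $w,x$ in the unit ball of $\ell_2$ | $2$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Hölder ball of smoothness $\beta$ on $[0,1]^D$, with $D>\beta$ | $D/\beta$ | $n^{-\beta/(\beta+D)}$ | $n^{-\beta/(2\beta+D)}$ |

In the first row, one competes with every threshold on the classifier's score and every monotone regression on that score. The rate is essentially the one Li et al. (2026) state for tuning the threshold alone, and no smoothness of the distribution is needed.

In the second row, excess absolute loss and excess quantile loss can both be learned at rate $n^{-1/2}$ (Bartlett and Mendelson, 2002). Learning shortest intervals is thus strictly harder than quantile regression over the same class.

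## 6 Discussion

For bounded outcomes, the difficulty of learning short zero-or-interval rules separates into two terms. The classifier contributes its VC dimension, and the regression model contributes the products $\gamma\,d(\gamma)$. One procedure attains the resulting rate up to logarithmic factors, with finite-sample coverage.

Several questions remain. Step 1 is generally nonconvex, and we make no claim about computation. We have not closed the logarithmic gap or determined the optimal dependence on $\alpha$ and $q$. Finally, coverage is marginal, and in particular it averages over the draw between two fitted rules. Separate guarantees for zero and non-zero outcomes would need a different oracle.

## Supplementary Materials

### A. A Generalization Inequality for Random Padding

Let $P_n$ be the empirical law of $n$ i.i.d. observations from $P$. In the approximations below, $\infty$ is at distance zero from itself and infinitely far from finite values.

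**Lemma A.1.** *Let $\mathcal T$ be a class of functions with values in $[0,1]\cup\{\infty\}$. Let $J\ge0$ and $1\le L_0\le\dots\le L_J$. Suppose that on any $2n$ points:*

- *the indicators $1\{t=\infty\}$ take at most $e^{L_0}$ patterns;*
- *for $1\le j\le J$, the class has a sup-norm cover of radius $2^{-j}/4$ and size at most $e^{L_j}$.*

*Let $\xi\in[2^{-J},1]$ be an independent random variable with $w_j=\mathbb P(\xi\ge2^{1-j})>0$ for $1\le j\le J$. Put $\phi(t)=\mathbb P(\xi<t)$. For every $w_0\in(0,1]$,*
$$\mathbb E\sup_{t\in\mathcal T}\big[P\phi(t)-P_n1\{t>0\}\big]_+\le w_0+\sum_{j=0}^J\frac{3L_j}{nw_j}.$$

*Proof.* By Jensen's inequality, we may replace $P$ by the empirical law $P_n'$ of an independent second sample. Pair the two samples and swap the members of each pair independently with probability $1/2$. This preserves their joint law. Condition on the $2n$ points before swapping, and fix the covers.

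Given $t$, let $t^{(j)}$ be an approximation in the $j$-th cover. On the $2n$ points define
$$B_0=1\{t=\infty\},\qquad B_j=1\{t^{(j)}>\tfrac34\,2^{-j}\}\quad(1\le j\le J).$$
For $0\le j\le J$,
$$1\{t>2^{-j}\}\le B_j\le1\{t>2^{-j-1}\}.$$
Hence $B_0\le\dots\le B_J\le1\{t>0\}$. The increments $D_0=B_0$ and $D_j=B_j-B_{j-1}$ are indicators of disjoint sets. As $t$ varies, $D_j$ takes at most $e^{2L_j}$ patterns.

If $D_j=1$ with $j\ge1$, then $t\le2^{1-j}$, so $\phi(t)\le1-w_j$. If $B_J=0$, then $t\le2^{-J}$, so $\phi(t)=0$. It follows that
$$P_n'\phi(t)-P_n1\{t>0\}\le w_0+\sum_{j=0}^J\big\{(1-w_j)P_n'D_j-P_nD_j\big\}.\tag{1}$$

Fix an indicator $D$ and $w\in(0,1]$, and put $G_D=(1-w)P_n'D-P_nD$. The pairs contribute independently to $nG_D$. A pair contributes $0$ if neither member has $D=1$, and $-w$ if both do. Otherwise it contributes $1-w$ or $-1$ with equal probabilities, and
$$\tfrac12\big(e^{w(1-w)}+e^{-w}\big)=e^{-w^2/2}\cosh\{w(1-w/2)\}\le1.$$
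Thus $\mathbb Ee^{nwG_D}\le1$. For any $N$ patterns, Jensen's inequality gives
$$\mathbb E\max_D(G_D)_+\le\frac{\log(1+N)}{nw}.$$
Apply this to each term of (1), using $\log(1+e^{2L_j})\le3L_j$. ∎

### B. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** The full rule always covers. Otherwise, condition on the training and validation folds. The calibration observations and the new observation remain exchangeable, and their rules are i.i.d. draws from $\widehat\pi$. Their $n+1$ scores are therefore exchangeable. The usual rank argument shows that the new score is at most $\widehat t$ with probability at least $1-\alpha$. The shape of the set follows from its definition. ∎

**Proof of Theorem 4.2.** If $\delta>\alpha/4$, the output is the full rule and $\mathcal E_n(q)/\alpha$ exceeds a positive absolute constant. Both claims are then immediate. Assume $\delta\le\alpha/4$.

*Step 1: validation and calibration.* The library has at most $(2n)^3$ rules. By Hoeffding's inequality, with probability at least
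$$1-4(2n)^3e^{-2n\delta^2}\ge1-1/n,$$
all their validation lengths and miscoverages are within $\delta$ of the population values. Call this event $\mathcal A$. On $\mathcal A$ we have $R(\widehat C)\le R(\widehat\pi)\le\alpha-2\delta$, which proves the first claim.

For $\widehat t$ to be positive, at least $\lfloor\alpha(n+1)\rfloor\ge n(\alpha-\delta)$ calibration scores must be positive. On $\mathcal A$, this has conditional probability at most $e^{-2n\delta^2}\le1/n$.

For the second claim, write $\mathcal E=\mathcal E_n(q)$ and $L_0=1+v\log(2n+1)$. We may assume $L_0\le n$, since otherwise the bound is trivial.

*Step 2: the padding distribution.* For $j\ge1$, set
$$L_j=v\log(2n+1)+H_n(2^{-j-3})+j+3.$$
On $2n$ points there are at most $(2n+1)^v$ classifier patterns, by Sauer's lemma. Approximate the model and the radius, each to within $2^{-j-3}$. This gives at most $e^{L_j}$ representatives, which match any rule's classifier exactly and its endpoints to within $2^{-j}/4$.

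Put $w_0=\sqrt{L_0/n}$ and $w_j=\sqrt{2^jL_j/(nq)}$ for $j\ge1$. The sequence $(w_j)_{j\ge1}$ is increasing. Let $J$ be the largest $j\in\{1,\dots,\lceil\log_2n\rceil\}$ with $w_j\le1$, or $J=0$ if there is none. Let $\xi$ take values in $\{1,1/2,\dots,2^{-J}\}$, with $\mathbb P(\xi\ge2^{1-j})=w_j$ for $1\le j\le J$. Its mean $\bar\xi$ satisfies
$$\bar\xi\le2^{-J}+\sum_{j=1}^J2^{1-j}w_j.$$

Define $a_j=\min\{q2^{-j},\sqrt{q2^{-j}L_j/n}\}$. For $1\le j\le J$, we have $q2^{-j}w_j=L_j/(nw_j)=a_j$. Also, either $2^{-J}\le1/n$, or $w_{J+1}>1$ and $q2^{-J}=2a_{J+1}$. Consequently,
$$q\bar\xi+w_0+\sum_{j=0}^J\frac{3L_j}{nw_j}\le K\Big(\sqrt{L_0/n}+\sum_{j\ge1}a_j\Big)\le K\mathcal E.\tag{2}$$
For the last inequality, the part $v\log(2n+1)+j+3$ of $L_j$ contributes at most $K\sqrt{(v+1)\log n/n}$ in total. The entropy part of $a_j$ is at most $16$ times the integral in $\mathcal E$ over $[2^{-j-4},2^{-j-3}]$, because $H_n$ is nonincreasing.

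*Step 3: simultaneous bounds.* Apply Lemma A.1 to three classes, each covered by the representatives from Step 2.

The first class consists of the scores $t_h$. Here $P\phi(t_h)=R(h^\xi)$ and $P_n1\{t_h>0\}=\widehat R(h)$, where $h^\xi$ is viewed as a mixture.

The second consists of the functions equal to $\infty$ where $g=1$ and to $0$ elsewhere. It compares $Q(h)$ with $\widehat Q(h)$.

For the third, attach an independent $U\sim\mathrm{Unif}[0,1]$ to each $X$. Writing $h(x)=[a,b]$, use
$$t_h'(x,U)=g(x)\,\big(\min\{U-a,b-U\}\big)_+ .$$
Then $P\phi(t_h')\ge S(h)-2\bar\xi Q(h)$. Given the covariates, $P_n1\{t_h'>0\}$ has mean $\widehat S(h)$. By Jensen's inequality, the bound of the lemma remains true with $\widehat S(h)$ in its place.

By (2), there is a training statistic $\Delta\ge0$ with $\mathbb E\Delta\le K\mathcal E$ such that, for every $h\in\mathcal H$,
$$R(h^\xi)\le\widehat R(h)+\Delta,\qquad Q(h)\le\widehat Q(h)+\Delta,\qquad S(h)\le\widehat S(h)+2\bar\xi Q(h)+\Delta.$$
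Since $S(h^\xi)\le S(h)+2\bar\xi Q(h)$ and $\bar\xi\le1$, we also have
$$S(h^\xi)\le\widehat S(h)+4\bar\xi\,\widehat Q(h)+5\Delta.$$

*Step 4: comparison with $\pi$.* Replace each rule $h$ in $\pi$ by $\widehat h_{k,m}^{\,\xi}$, where $k=n\widehat R(h)$ and $m=n\widehat Q(h)$. The result is a mixture $\pi'$ of library rules. Put
$$\Gamma=\Delta+|\widehat R(\pi)-R(\pi)|+|\widehat S(\pi)-S(\pi)|+|\widehat Q(\pi)-Q(\pi)|.$$
Because $\pi$ is fixed, $\mathbb E\Gamma\le K\mathcal E$. Step 3 and the definition of $\widehat h_{k,m}$ give
$$R(\pi')\le\alpha+\Gamma,\qquad S(\pi')\le S(\pi)+1/n+4q\bar\xi+5\Gamma.$$

Mix $\pi'$ with the full rule, giving the latter weight $\min\{1,(\Gamma+4\delta)/\alpha\}$. The resulting miscoverage is at most $\alpha-4\delta$, so on $\mathcal A$ this mixture is feasible in the validation step. Therefore, on $\mathcal A$,
$$S(\widehat\pi)\le S(\pi)+1/n+4q\bar\xi+5\Gamma+\frac{\Gamma+4\delta}\alpha+2\delta.$$
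Outside an event of probability at most $2/n$, the event $\mathcal A$ holds and $S(\widehat C)=S(\widehat\pi)$. All lengths are at most one. Taking expectations and using (2) proves the claim. ∎

### C. Three Lemmas for the Minimax Rate

Fat-shattering places values above and below thresholds. To control the oracle's length, we need two prescribed values at each point. The next lemma supplies them, using the counting argument of Alon et al. (1997).

Let $\Sigma$ be a finite alphabet in which some pairs of distinct letters are declared *far*. A *cube of dimension $k$* in $F\subseteq\Sigma^m$ consists of $k$ coordinates and a far pair at each, such that all $2^k$ choices from these pairs occur in $F$.

**Lemma C.1.** *Suppose that $F$ is nonempty and any two of its members are far in some coordinate. Then the largest dimension $k$ of a cube in $F$ satisfies*
$$\log_2|F|\le k\,(\log_2T)^2,\qquad T=2m|\Sigma|^2.$$

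*Proof.* Let $N(F)$ count the cubes in $F$, including the empty cube. We show by induction that $N(F)\ge2^{\log_T|F|}$. This is clear when $|F|=1$.

Otherwise form $\lfloor|F|/2\rfloor$ disjoint pairs of members. Assign to each pair a coordinate and a far pair of letters that separate it. Some assignment $(i,\{a,b\})$ occurs at least $|F|/T$ times. The subfamilies $F_a$ and $F_b$ with these letters at coordinate $i$ each have at least $|F|/T$ members.

Their cubes are cubes of $F$ that do not use $i$. A cube common to both also extends to a cube that uses $i$. Hence $N(F)\ge N(F_a)+N(F_b)$, which completes the induction. Finally, $N(F)\le(1+m|\Sigma|^2)^k\le T^k$. ∎

The next lemma uses Assouad's method (see Tsybakov, 2009). We pair the covariate values so that the oracle has the same miscoverage under every alternative.

**Lemma C.2.** *Let $\alpha<1/2$, $k\ge1$ and $s>0$. Let $x_0,\dots,x_{2k}$ be distinct. Let $A_i,B_i\subseteq[0,1]$ be closed intervals, possibly single points, of length at most $2/5$, with $|A_i\triangle B_i|\ge s$. Suppose that for every choice $C_i\in\{A_i,B_i\}$, some $h\in\mathcal H$ satisfies $h(x_i)\supseteq C_i$ and $|h(x_i)|\le|C_i|+2/n$ for all $i$. Then*
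$$M_n\ge\frac\alpha{72}\min\Big\{s,\sqrt{sk/n}\Big\}-\frac2n.$$

*Proof.* Label the intervals so that $b_i=|B_i|-|A_i|\ge0$. For $j=1,\dots,k$, choose nonnegative weights with
$$p_{2j-1}+p_{2j}=1,\qquad p_{2j-1}b_{2j-1}=p_{2j}b_{2j}.$$
Set $\tau=9/8$ and
$$m_j=\sum_{i\in\{2j-1,2j\}}p_i|A_i\triangle B_i|\ge s,\qquad\eta_j=\frac1{18}\min\Big\{1,\sqrt{\frac k{nm_j}}\Big\}.$$

*The distributions.* For $\sigma\in\{\pm1\}^k$, put $e_{2j-1}=\sigma_j$ and $e_{2j}=-\sigma_j$. For $i$ in pair $j$, let $Y$ given $x_i$ have density
$$f_i=\tau\{1+e_i\eta_j(1_{B_i}-1_{A_i})\}\quad\text{on }A_i\cup B_i,$$
and constant density on the complement. The complement receives mass $1-\tau|A_i\cup B_i|-e_i\tau\eta_jb_i\ge1/20$. Its density is at most $\tau$, since $1+\tau\eta_jb_i\le\tau$.

Let $C_i=B_i$ if $e_i=1$, and $C_i=A_i$ otherwise. Then $f_i\ge\tau$ on $C_i$ and $f_i\le\tau$ elsewhere. The conditional coverage of $C_i$ is at most $\tau(1+\eta_j)\cdot2/5\le1/2$. Changing $e_i$ from $-1$ to $1$ increases this coverage by $\tau(1+\eta_j)b_i$, and these changes cancel within each weighted pair. Hence
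$$\bar R=\frac1k\sum_{i=1}^{2k}p_i\,P(Y\notin C_i\mid x_i)$$
lies in $[1/2,1]$ and does not depend on $\sigma$.

Put $\omega=\alpha/\bar R\in[\alpha,2\alpha]$. Give $x_i$ probability $\omega p_i/k$ for $i\ge1$, and give $x_0$ probability $1-\omega$. At $x_0$, let $Y$ have density $\tau$ on $C_0=A_0$, with the remaining mass at a point of $A_0$. Call the joint law $P_\sigma$. The sets $C_i$ have overall miscoverage exactly $\alpha$. If $S_\sigma$ is their average length, then $V_{P_\sigma}(\alpha)\le S_\sigma+2/n$.

*Reduction to testing.* For a measurable $E\subseteq[0,1]$, define $\ell_i(E)=|E|+P_\sigma(Y\notin E\mid x_i)/\tau$. The set $C_0$ minimizes $\ell_0$. For $i$ in pair $j$,
$$\ell_i(E)-\ell_i(C_i)=\int_{E\triangle C_i}|f_i/\tau-1|\ge\eta_j\,|(E\triangle C_i)\cap(A_i\triangle B_i)|.$$
A valid procedure $C$ has expected miscoverage at most $\alpha$. Therefore
$$\mathbb E_\sigma|C(X_{\rm new})|-S_\sigma\ge\frac\omega k\sum_{j=1}^k\eta_j\,\mathbb E_\sigma\Lambda_j(\sigma_j),\tag{3}$$
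where
$$\Lambda_j(\sigma_j)=\sum_{i\in\{2j-1,2j\}}p_i\,|(C(x_i)\triangle C_i)\cap(A_i\triangle B_i)|.$$
For every output, $\Lambda_j(1)+\Lambda_j(-1)=m_j$.

*The testing error.* The $\chi^2$ divergence between the two conditional laws at $x_i$ is at most
$$\frac{4\tau\eta_j^2}{1-\eta_j}|A_i\triangle B_i|+20(2\tau\eta_jb_i)^2\le50\eta_j^2|A_i\triangle B_i|.$$
Flipping $\sigma_j$ thus changes the law of the sample by a Kullback–Leibler divergence of at most $150n\eta_j^2m_j/k\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The average over $\sigma$ of $\mathbb E_\sigma\Lambda_j(\sigma_j)$ is therefore at least $m_j/4$. Average (3) over $\sigma$ and use $\eta_jm_j\ge\min\{s,\sqrt{sk/n}\}/18$. ∎

The last lemma handles classes too small to contain a useful cube.

**Lemma C.3.** *Under the assumptions of Theorem 4.3, $M_n\ge c/\sqrt n$.*

*Proof.* Fix $x$ and $I$. Let $A=I^{1/16}(x)$ and $a=|A|\in[1/16,3/8]$. Under $P_\theta$, let $X=x$, and let $Y$ be uniform on $A$ with probability $1-\theta$ and uniform on its complement otherwise. For $\theta\in[\alpha,9/16]$, increasing the radius shows that
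$$V_{P_\theta}(\alpha)\le a+(1-a)(\theta-\alpha)/\theta.$$

Take a valid procedure with worst-case excess length $M$. Let $U$ be the fraction of the complement that its set includes, and let $W$ be the fraction of $A$ that it omits. Put $z_\theta=\mathbb E_\theta U-(\theta-\alpha)/\theta$. Validity gives
$$0\le\mathbb E_\theta W\le\frac{\theta z_\theta}{1-\theta}.$$
The length of the set is $a+(1-a)U-aW$, so
$$M\ge z_\theta\Big(1-\frac a{1-\theta}\Big)\ge\frac{z_\theta}7\ge0.$$

Choose $\theta_0,\theta_1,\theta_2$ with $\operatorname{logit}\theta_j=\operatorname{logit}\alpha+j/\sqrt n$. They lie in $[\alpha,9/16]$. The second derivative of the Bernoulli log-partition function is at most $1/4$, so the likelihoods $f_j$ of the $3n$ observations satisfy $f_1\le e^{3/8}\sqrt{f_0f_2}$. By the Cauchy–Schwarz inequality,
$$\frac cn\le(\mathbb E_{\theta_1}U)^2\le3\,\mathbb E_{\theta_0}U\;\mathbb E_{\theta_2}U\le21M\Big(7M+\frac1{2\alpha\sqrt n}\Big).$$
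This implies the claim. ∎

### D. Proof of Theorem 4.3

Round intervals outward to the grid $\{0,1/n,\dots,1\}$. The rounded intervals form an alphabet of at most $(n+1)^2$ letters. Rounding changes the difference between two corresponding endpoints by at most $1/n$.

**Upper bound.** Fix $2n$ points and $r\ge4/n$. Take a maximal family of models at pairwise distance greater than $r$. It is an $r$-cover. Declare two rounded intervals far if corresponding endpoints differ by more than $r-1/n$.

In a cube of dimension $k$, at least $k/2$ coordinates are far because of the same endpoint, lower or upper. At these coordinates, the two groups of unrounded values are separated by at least $r-2/n\ge r/2$. These points are thus $(r/4)$-shattered, and $k\le2d(r/4)$. Lemma C.1 gives
$$H_n(r)\le K\,d(r/4)\log^2n\qquad(r\ge4/n).\tag{4}$$

For such $r$, the integrand in $\mathcal E_n(1)$ is at most $K\rho_n(\log n)/r$. The range $r<4/n$ contributes at most $4/n$. Since excess length never exceeds one, Theorems 4.1 and 4.2 give the upper bound.

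**Lower bound from the classifiers.** Suppose $v\ge3$, and take $\min\{v,n\}$ points shattered by $\mathcal G$. Fix $I$, and set $A_i=\{0\}$ and $B_i=I^{1/16}(x_i)$. Lemma C.2 applies with $s=1/16$ and $k=\lfloor(\min\{v,n\}-1)/2\rfloor$. Lemma C.3 absorbs the term $2/n$ and covers the case $v\le2$. Hence
$$M_n\ge c\min\Big\{1,\sqrt{(v+1)/n}\Big\}.\tag{5}$$

**Lower bound from the regression models.** Scales $\gamma<1/n$ contribute at most $1/n$ to $\rho_n$, and $d(\gamma)=0$ for $\gamma>1/2$. So fix $\gamma\in[1/n,1/2]$ with $d(\gamma)\ge1$, and let $m=\min\{d(\gamma),n^2\}$.

On a $\gamma$-shattered set of size $m$, there are $2^m$ models at pairwise distance at least $2\gamma$. After rounding, their distances are at least $\gamma$. Declare intervals far when their distance is at least $\gamma$. Lemma C.1 gives a cube of dimension $k_0\ge m/(K\log^2n)$.

Pad both intervals at each coordinate of the cube by $s=\gamma/8$, and call the results $A_i$ and $B_i$. We check the conditions of Lemma C.2.

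- Their lengths are at most $1/4+2/n+1/8\le2/5$.
- Before padding, one interval contains a point at distance at least $\gamma$ from the other. The $s$-neighbourhood of this point in $[0,1]$ lies in $A_i\triangle B_i$, so $|A_i\triangle B_i|\ge s$.
- For any choice of the $C_i$, take a model $I$ whose rounding realizes that choice. The rule $(1,I,s+1/n)$ contains each $C_i$ and is longer by at most $2/n$.

If $k_0\ge3$, apply Lemma C.2 with $k=\lfloor(k_0-1)/2\rfloor$, again absorbing $2/n$ by Lemma C.3. If $k_0\le2$, then $m\le K\log^2n$ and Lemma C.3 suffices alone. In both cases,
$$M_n\ge c\min\Big\{\gamma,\sqrt{\frac{\gamma\min\{d(\gamma),n^2\}}{n\log^2n}}\Big\}.\tag{6}$$
Truncating $d(\gamma)$ at $n^2$ does not change $\rho_n$. Thus (5) and (6) give $M_n\ge c\rho_n/\log n$.

**Consistency.** If $v$ or some $d(\gamma)$ is infinite, (5) or (6) keeps $M_n$ bounded away from zero. If all are finite, (4) gives $H_n(r)/n\to0$ for each $r>0$. Then $\mathcal E_n(1)\to0$ by dominated convergence, and Theorem 4.2 gives $M_n\to0$. ∎

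### E. Proof of Theorem 4.4

Round each regression function $f$ to $\max\{\lceil nf\rceil,1\}/n$. The rounded values are positive and exceed the original values by at most $1/n$. As in Section D, Lemma C.1 gives points $x_0,\dots,x_k$ and positive values $a_i,b_i$ with $|a_i-b_i|\ge\gamma$, such that every choice among them is realized by a rounded model. The assumptions ensure that $k\ge1$ and
$$k\ge\frac{\min\{d(\gamma),n^2\}}{K\log^2n}.$$

Set
$$\eta=\frac{1-2\alpha}8\min\Big\{1,\sqrt{k/n}\Big\},\qquad\omega=\frac{2\alpha}{1-\eta}\le1.$$
With probability $1-\omega$, let $(X,Y)=(x_0,a_0)$. Give each other $x_i$ probability $\omega/k$. There, let $Y$ equal $a_i$ with probability $(1+\sigma_i\eta)/2$ and $b_i$ otherwise, where $\sigma\in\{\pm1\}^k$.

A suitable model with radius $1/n$ covers $a_0$ and the more likely value at every other point. Its miscoverage is at most $\omega(1-\eta)/2=\alpha$, so $V_P(\alpha)\le2/n$.

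Estimate $\sigma_i$ by $1$ if $a_i\in\widehat h(x_i)$, and by $-1$ otherwise. Let $F$ be the fraction of wrong signs. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $12n\eta^2/k\le1/2$. Hence $\mathbb EF\ge1/4$ for uniformly random $\sigma$. For some $\sigma$, it follows that $F\ge1/8$ with probability at least $1/7$. Work on this event.

Suppose first that every interval of $\widehat h$ is shorter than $\gamma$. Then each prediction contains at most one of $a_i$ and $b_i$. The conditional miscoverage is at least $(1-\eta)/2$ at each $x_i$ with $i\ge1$, and at least $(1+\eta)/2$ when the sign is wrong. Thus
$$R(\widehat h)\ge\alpha+\omega\eta/8.$$

Otherwise, because $\widehat h$ has one width, all its intervals have length at least $\gamma/2$. Since $Y\ne0$ almost surely, it reports an interval with probability at least $1-R(\widehat h)$. Hence either $R(\widehat h)\ge3/4$ or $S(\widehat h)\ge\gamma/8$. Each case gives one of the stated alternatives. ∎
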